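\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ACC}{ACC}

\title{$k$-Means Landmarks Collapse onto the Intersections of Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
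\maketitle

\begin{abstract}
Scalable subspace clustering represents the data by $m$ landmarks, usually chosen by $k$-means. In this paper, we determine where these landmarks lie when each class is a standard Gaussian on its own subspace. They lie in the intersections of the subspaces, where the classes cannot be told apart. If all subspaces share $r$ directions and their remaining angles are bounded below, then every optimal landmark lies \emph{exactly} in the shared part for all $m\le\exp(c\sqrt{r/\log r})$. An anchor graph built from such landmarks is independent of the classes, so no number of labels lifts it above guessing. We also find the sharp threshold at which a positive fraction of the landmarks leaves the shared part. For $k$ balanced classes with no other intersections, it is $\log m=\sqrt{(r/2)\log k}$. For general intersection patterns, an explicit concave program gives the allocation of the landmarks and the limiting accuracy of nearest-landmark classification. When $d$-dimensional subspaces meet in dimension proportional to $d$, this accuracy tends to one only beyond the scale $m=e^{\sqrt d}$, whereas sampled landmarks succeed as soon as $m\to\infty$.
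\end{abstract}

\section{Introduction}

Subspace clustering partitions data that lie near a union of linear subspaces. To reach large datasets, many methods select $m$ landmarks and connect each data point to them through an anchor graph \cite{liu,kang}. The semi-supervised multi-view method FSSMSC of Ling, Bao, Song and Shi \cite{ling} is a recent example. It runs $k$-means on the concatenated views, keeps the centers fixed as landmarks, and learns the anchor graph jointly with the label propagation. Its motivation is that a graph built without the labels may be poorly suited to propagating them.

The same concern applies one step earlier, since the landmarks are also chosen without the labels. Any class information lost at this step is unavailable to the rest of the method. The usual expectation is that $k$-means centers summarize the data better than sampled points, and that every class receives centers of its own once $m$ is well above the number of classes. This raises two questions. Where does $k$-means place its centers on a union of subspaces, and how many are needed to separate the classes?

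We answer both questions for Gaussian data on high-dimensional subspaces. When subspaces intersect, the expectation above fails until $m$ is superpolynomial in the dimension. Intersections are natural in multi-view data: they arise whenever an independent view has the same subspace for two classes.

The cause is a competition between two effects. A center in the intersection of $k$ subspaces serves all $k$ classes, which lowers the distortion by about $2\log k$. Confining $m$ centers to $r$ dimensions raises it by only about $2(\log m)^2/r$. Sharing therefore wins until $\log m$ is of order $\sqrt r$. This happens even though each class has the same variance in all of its directions, and even if the intersection carries a tiny fraction of the total variance.

Our contributions are the following.
\begin{itemize}
\item We prove a non-asymptotic collapse theorem: every optimal landmark lies exactly in the common intersection (Theorem~\ref{thm:exact}). It allows non-orthogonal subspaces, any number of classes, and isotropic noise. With such landmarks, FSSMSC and other anchor graph methods perform no better than guessing.
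\item For general intersection patterns, we determine the optimal distortion up to an additive $o(1)$, the allocation of the landmarks, and the joint law of the class and the nearest landmark (Theorem~\ref{thm:law}).
\item We locate the end of the collapse with its sharp constant (Theorem~\ref{thm:threshold}). We show that $k$-means landmarks separate the classes when $\sqrt d\ll\log m\ll d$, and that sampled landmarks need only $m\to\infty$ (Theorem~\ref{thm:recovery}).
\end{itemize}

\textbf{Notations.} Bold letters are vectors and matrices, and $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $z_+=\max(z,0)$. The standard normal density and upper tail are $\varphi$ and $\bar\Phi$, and $\gamma$ is Euler's constant. The orthogonal projection onto a subspace $F$ is $\bP_F$. The relation $a\ll b$ means $a/b\to0$.

\section{Related Work}

\subsection{Subspace Clustering with Landmarks}

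Sparse subspace clustering \cite{ev} and thresholding methods have guarantees even for intersecting subspaces \cite{sc,hb,lg}. Guarantees are also available for dictionaries subsampled from the data \cite{mb}. In these results every dictionary element is a data point and so belongs to a class. A $k$-means center need not have this property. The standard support for such centers is a bound on the Nystr\"om error in terms of the distortion \cite{ztk}, which concerns approximation of a kernel and does not involve the classes.

In this paper, we show that minimizing the distortion can remove all class information from the landmarks.

\subsection{Optimal $k$-Means Centers}

For one elliptical or Gaussian distribution, the optimal centers span a leading eigenspace \cite{tlf,lp}, although this result does not say how many directions are used. Related theorems treat location mixtures \cite{mk}. For Gaussian mixtures, rate--distortion theory shows that encoding the class and then quantizing within it wastes at most the rate of the label \cite{prism}. That term is negligible for compression, but our results show that it decides where the centers lie. High-dimensional failures of Lloyd's algorithm \cite{lederman} are a separate issue, since we study the optimum itself.

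Our proofs use several established ideas. These are the exchange of centers from local search \cite{kanungo}, Nazarov's bound on Gaussian surface area (see \cite{kos}), and the normal comparison method \cite{llr}. Lemma~\ref{lem:noise} is in the spirit of lower bounds on fluctuations of Gaussian maxima \cite{dez}. Lemma~\ref{lem:poisson} is related to the bound of Hoehner and Kur \cite{hk} on coverings by antipodal caps. The program in Theorem~\ref{thm:law} is known in social choice as the Nash product rule \cite{bms}.

\section{Methodology}

\begin{table}[t]
\centering
\caption{Main notations}
\label{tab:notation}
\begin{tabular}{l|l}
\toprule
Notations & Descriptions\\
\midrule
$k$, $m$ & Numbers of classes and of landmarks\\
$S_c$, $\bP_c$, $\pi_c$ & Subspace of class $c$, its projection, and its weight\\
$S_A=\bigcap_{c\in A}S_c$ & Intersection for a nonempty set $A$ of classes\\
$S_0$, $r$ & Intersection of all subspaces, and its dimension\\
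$\bU=[\bu_1,\dots,\bu_m]$ & Landmarks\\
$J(\bU)$, $J^*$ & Expected best score, and its maximum\\
$t$, $\mu_m$ & $t=\sqrt{2\log m}$ and $\mu_m=\log m-\log(t\sqrt{2\pi})$\\
\bottomrule
\end{tabular}
\end{table}

This section describes the model and states the results. Table~\ref{tab:notation} lists the main notations, and the proofs are in the appendices.

\subsection{The Landmark Model}

Let $S_1,\dots,S_k$ be nonzero subspaces of $\R^D$. A data point has class $y=c$ with probability $\pi_c>0$, and given $y=c$ it is distributed as $\bx\sim N(\mathbf 0,\bP_c)$. For multi-view data, $\bx$ is the concatenation of the views. Define the scores and their expected maximum by
\[
s_j=\langle\bx,\bu_j\rangle-\tfrac12\|\bu_j\|^2,\qquad J(\bU)=\E\max_{j\le m}s_j .
\]
The $k$-means distortion is $\E\min_j\|\bx-\bu_j\|^2=\E\|\bx\|^2-2J(\bU)$. We call $\bU$ \emph{optimal} if it attains $J^*=\max J$.

Let $I$ be the index of the landmark nearest to $\bx$, with ties broken by index. The best accuracy that any labeling of the landmarks gives to nearest-landmark classification is
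\[
\ACC(\bU)=\sum_{j=1}^m\max_c\PP(y=c,\ I=j).
\]

\subsection{Collapse Analysis}

Write $\bx=(\bg,\bh)$, where $\bg$ is the component in $S_0$. Our first theorem holds in a somewhat larger model.

\begin{theorem}[Exact collapse]\label{thm:exact}
There is an absolute constant $c_0>0$ with the following property. Let $\bx=(\bg,\bh)$, where $\bg\sim N(\mathbf 0,\bI_r)$ is independent of $(y,\bh)$, and $\bh\sim N(\mathbf 0,\bG_c)$ given $y=c$. Suppose that, for some $\kappa\in(0,1]$,
\[
\bG_c\preceq\bI\ \text{ for all }c,\qquad \sum_c\pi_c\bG_c\preceq(1-\kappa)\bI .
\]
If $m,r\ge2$ and
\[
\log(m/\kappa)\le c_0\,\kappa\sqrt{r/\log r},
\]
then every landmark of every optimal $\bU$ has the form $(\bb,\mathbf 0)$.
\end{theorem}

For a union of subspaces, $\bG_c$ is the restriction of $\bP_c$ to $S_0^\perp$. The hypothesis then reads $\sum_c\pi_c\dist(\bu,S_c)^2\ge\kappa\dist(\bu,S_0)^2$ for all $\bu$, and every arrangement satisfies it for some $\kappa>0$. Adding noise $N(\mathbf 0,\sigma^2\bI)$ and rescaling only replaces $\kappa$ by $\kappa/(1+\sigma^2)$.

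\begin{corollary}\label{cor:blind}
Under the hypotheses of Theorem~\ref{thm:exact}, fix an optimal $\bU$. Let $\mathbf X$ contain $n$ independent data points, of which the first $n_\ell$ are labeled. Any method that uses only $\bU$, $\bU^\top\mathbf X$ and these labels classifies each unlabeled point correctly with probability at most $\max_c\pi_c$, for all $n$ and $n_\ell$.
\end{corollary}

The corollary covers anchor graphs built from Lasso codes, from the nearest landmarks, or from normalized Gaussian weights. It also covers the joint optimization in FSSMSC, because the data enter Algorithm~1 of \cite{ling} only through $\sum_v\bU^{(v)\top}\mathbf X^{(v)}=\bU^\top\mathbf X$.

\subsection{Allocation Analysis}

The remaining results concern the model $N(\mathbf 0,\bP_c)$ as $m\to\infty$. The number $k$ and the weights $\pi_c$ are fixed. The subspaces vary with $m$, but the pattern of equalities among the $S_A$ and $\{\mathbf 0\}$ does not. We assume that the nonzero angles do not degenerate: for a fixed $\alpha>0$,
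\begin{equation}\label{eq:angle}
\max_{c\in A}\dist(\bu,S_c)\ge\alpha\dist(\bu,S_A)\qquad\text{for all }A\text{ and }\bu .
\end{equation}
We call $\bU$ \emph{near-optimal} if $J(\bU)\ge J^*-o(1)$.

Let $\mathcal A=\{A:S_A\ne\{\mathbf 0\}\}$. Over probability vectors $w=(w_A)_{A\in\mathcal A}$, consider the concave program
\begin{equation}\label{eq:nash}
\mathcal N^*=\max_w\ \sum_c\pi_c\log W_c,\qquad W_c=\sum_{A\ni c}w_A .
\end{equation}
By strict concavity, the optimal values of the $W_c$ are unique. The \emph{type} of a landmark with $\|\bu_j\|\ge t/2$ is $A_j=\{c:\dist(\bu_j,S_c)<\alpha t/2\}$. Shorter landmarks have empty type.

\begin{theorem}[Allocation law]\label{thm:law}
Suppose that $(\log m)^2\ll\dim S_A$ for every $A\in\mathcal A$, and let $\bU$ be near-optimal. The following properties hold.

(1) $J^*=\mu_m+\gamma+\mathcal N^*+o(1)$.

(2) For all but $o(m)$ landmarks, $A_j$ is an inclusion-maximal element of $\mathcal A$ and $\dist(\bu_j,S_{A_j})=o(1)$. The vector $w$ of type frequencies is within $o(1)$ of the set of maximizers of \eqref{eq:nash}.

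(3) Given $y=c$, the law of $I$ is within $o(1)$ in total variation of the uniform law on $\{j:c\in A_j\}$. Consequently,
\[
\ACC(\bU)=\sum_{A\in\mathcal A}w_A\max_{c\in A}\frac{\pi_c}{W_c}+o(1).
\]
\end{theorem}

Thus a subspace that meets another one receives only $o(m)$ landmarks of its own. Since $\sum_Aw_A\sum_{c\in A}\pi_c/W_c=1$, the accuracy in this regime tends to one if and only if the subspaces pairwise meet only at the origin.

\subsection{Threshold Analysis}

Suppose that the subspaces are not all equal, and let $\pi^*=\max\{\sum_{c\in A}\pi_c:S_A\ne S_0\}$. This is the largest weight of a group of classes that share a direction outside $S_0$.

\begin{theorem}[Sharp threshold]\label{thm:threshold}
Suppose that $2(\log m)^2/r\to a^2<\infty$ with $a\ge0$, and let $\bU$ be near-optimal.

(1) If $a^2<\log(1/\pi^*)$, then all but $o(m)$ landmarks are within $o(1)$ of $S_0$, and $\ACC(\bU)\to\max_c\pi_c$.

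(2) Suppose that $a^2>\log(1/\pi^*)$, and that some $A$ attaining $\pi^*$ has $\liminf\dim S_A/r>1$. Then there is $\delta>0$ such that, for large $m$, at least $\delta m$ landmarks are at distance at least $\delta t$ from $S_0$.
\end{theorem}

\begin{theorem}[Recovery]\label{thm:recovery}
Suppose that all subspaces have dimension $d$, and that $\|\bP_c\bP_{c'}\|^2\le\rho d$ for $c\ne c'$ and a fixed $\rho\in(0,1)$. Let $\log m\ll d$.

(1) If $\sqrt d\ll\log m$, then $\ACC(\bU)\to1$ for every near-optimal $\bU$.

(2) If the landmarks are $m$ independent data points rescaled to a common norm, then the landmark nearest to a new point has the class of that point with probability $1-o(1)$. This holds however slowly $m\to\infty$.
\end{theorem}

\section{Examples and Discussion}

\subsection{Two Views}

Let the first view be $N(\mathbf 0,\bI_r)$ for all classes. Let the second view be independent of the first and lie on one of $k\ge2$ equally likely orthogonal subspaces of dimension $100r$. The second view determines the class and carries more than $99\%$ of the variance. Here $\kappa=1-1/k$ and $\pi^*=1/k$.

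By Theorem~\ref{thm:exact}, the second view of every optimal landmark is exactly zero for large $r$ and all $m\le\exp(c\sqrt{r/\log r})$, with $c>0$ absolute. With these landmarks, the expected accuracy of FSSMSC on unlabeled points is $1/k$. By Theorem~\ref{thm:threshold}, a positive fraction of the landmarks first leaves the first view at $\log m=\sqrt{(r/2)\log k}$. By Theorem~\ref{thm:recovery}, a number of sampled and labeled landmarks that does not grow with $r$ reaches any fixed accuracy below one.

\subsection{Random Subspaces}

The phenomenon does not require a planted intersection.

\begin{corollary}\label{cor:random}
Take $k$ equally weighted, independent, uniformly random $d$-dimensional subspaces of $\R^D$. Suppose that $d/D\to\rho\in(0,1)$ and that $1/(1-\rho)$ is not an integer. Put $q=\min\{k,\lfloor1/(1-\rho)\rfloor\}$. For optimal landmarks, in probability,
\[
\ACC(\bU)\to\begin{cases}1/q&\text{if }1\ll\log m\ll\sqrt d,\\ 1&\text{if }\sqrt d\ll\log m\ll d.\end{cases}
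\]
\end{corollary}

\subsection{Scope of the Results}

Theorem~\ref{thm:exact} and Corollary~\ref{cor:blind} concern global optima of the population objective. For fixed $m$ and $D$, optimal empirical centers approach the set of population optima as the sample grows \cite{pollard,gl}. Their distance to $S_0$ therefore tends to zero, though it need not equal zero. Theorems~\ref{thm:law}--\ref{thm:recovery} apply to them directly when the sample is large enough.

We make no claim about arbitrary fixed points of Lloyd's algorithm or about particular benchmark datasets, and the constant $c_0$ is not optimized. Between $\log m\asymp\sqrt{r/\log r}$ and the sharp threshold, we prove only the approximate collapse of Theorem~\ref{thm:threshold}.

\section{Conclusion}

This paper determines where $k$-means places landmarks on a union of high-dimensional subspaces. Below the scale $m=e^{\sqrt d}$, the landmarks gather on the intersections shared by the most classes, in proportions given by a concave program. With a common intersection, the collapse is exact for almost this whole range, and learning the anchor graph jointly with the labels cannot repair it. Sampling the landmarks avoids the problem. Whether exact collapse persists up to the sharp threshold remains open.

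\appendix

\section{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:blind}}

We first fix notation, then prove the two statements, and then prove the supporting lemmas.

We use two standard facts. First, optimal landmarks exist and are distinct, their cells have probabilities $p_j>0$ and null boundaries, and $\bu_j=\E[\bx\mid I=j]$ \cite[Section~4]{gl}. Second, if two Gaussian vectors have the same mean and $\E(X_i-X_j)^2\le\E(X_i'-X_j')^2$ for all $i,j$, then $\E\max X_j\le\E\max X_j'$. This is the Sudakov--Fernique inequality \cite[Theorem~2.2.3]{at}.

In this appendix $C$ denotes absolute constants. Set
\[
T^2=K\log(m/\kappa),\qquad\varepsilon=\frac{\kappa}{143\,T^2},
\]
where $K$ is a sufficiently large absolute constant, on which the constants $C$ do not depend. We take $c_0$ so small that $r\varepsilon^2\ge10\log r$. Then $T^4\le r$ and $2T^2/r\le\varepsilon$, and $r$ is large.

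Fix optimal landmarks $\bu_j=(\bb_j,\bv_j)$, and define
\begin{gather*}
Q=\sum_jp_j\|\bv_j\|^2,\qquad Y_j=s_j-\max_{i\ne j}s_i,\\
B_j(\bg)=\langle\bg,\bb_j\rangle-\tfrac12\|\bu_j\|^2+\varepsilon\|\bv_j\|^2,\qquad
f_\bg(\bh)=\max_j\{B_j(\bg)+\langle\bh,\bv_j\rangle\}.
\end{gather*}
Let $L(\bg)=\E_\bh f_\bg(\bh)-f_\bg(\mathbf 0)$, which is nonnegative by Jensen's inequality. Let $\bz$ be a standard Gaussian vector in the space of $\bh$. Let $\mathcal B$ be the event that $\|\bg\|<(1-\varepsilon)\sqrt r$ or $\max_j|\langle\bg,\bb_j\rangle|>T^2$.

For $\delta\in(0,1)$, the densities $\varphi_1$ of $N(\mathbf 0,\bI_r)$ and $\varphi_{1-\delta}$ of $N(\mathbf 0,(1-\delta)^2\bI_r)$ satisfy
\begin{equation}\label{eq:ratio}
\varphi_1\le e^{-r\delta^2}\varphi_{1-\delta}\quad\text{on the ball of radius }(1-\delta)\sqrt r,
\end{equation}
because $\log(1-\delta)+\delta-\delta^2/2\le-\delta^2$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
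We replace each $\bv_j$ by a slightly shorter random vector in $\R^r$, and show that this increases $J$ unless $Q=0$.

Firstly, we construct the new landmarks. Let $\mathbf R$ be a matrix with $r$ rows and let $\be_1,\dots,\be_m\in\R^r$, all with independent standard normal entries. Put
\[
\bw_j=r^{-1/2}\big(\sqrt{1-8\varepsilon}\,\mathbf R\bv_j+\sqrt{4\varepsilon}\,\|\bv_j\|\be_j\big),\qquad\bu_j'=(\bb_j+\bw_j,\mathbf 0).
\]
The score of $\bu_j'$ is
\[
B_j(\bg)+(\tfrac12-\varepsilon)\|\bv_j\|^2+\langle\bg-\bb_j,\bw_j\rangle-\tfrac12\|\bw_j\|^2 .
\]
Fix $\bg$, and put $\hat\bg=\bg/\|\bg\|$, $\xi_j=\sqrt r\langle\hat\bg,\bw_j\rangle$ and $\lambda_j=\langle\bg-\bb_j,\hat\bg\rangle/\sqrt r$. The components of the $\bw_j$ orthogonal to $\bg$ are centered and independent of $(\xi_j)_j$. Their expected squared norms are at most $(1-4\varepsilon)\|\bv_j\|^2$. Jensen's inequality over these components gives
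\[
\E J(\bU')\ge\E\max_j\Big\{B_j(\bg)+\lambda_j\xi_j-\Big(\frac{\xi_j^2}{2r}-\varepsilon\|\bv_j\|^2\Big)\Big\}.
\]
The variance of $\xi_j$ is at most $\|\bv_j\|^2$, and $2r\varepsilon\ge T^2$. So the positive part of the last bracket has expectation at most $Ce^{-T^2/4}\|\bv_j\|^2$. By Lemma~\ref{lem:cells}, $\sum_j\|\bv_j\|^2\le Cm^2Q$. Hence
\begin{equation}\label{eq:step1}
\E J(\bU')\ge\E\max_j\{B_j(\bg)+\lambda_j\xi_j\}-Cm^2e^{-T^2/4}Q .
\end{equation}

Secondly, we compare $(\lambda_j\xi_j)_j$ with isotropic noise. Outside $\mathcal B$ we have $\lambda_j=\lambda(1+\eta_j)$, where $\lambda=\|\bg\|/\sqrt r\ge1-\varepsilon$ and $|\eta_j|\le2T^2/r\le\varepsilon$. The inequality $\|\mathbf p+\mathbf q\|^2\ge(1-\varepsilon)\|\mathbf p\|^2-\|\mathbf q\|^2/\varepsilon$ yields
\[
\|(1+\eta_i)\bv_i-(1+\eta_j)\bv_j\|^2\ge(1-\varepsilon)\|\bv_i-\bv_j\|^2-2\varepsilon(\|\bv_i\|^2+\|\bv_j\|^2).
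\]
For $i\ne j$, the vectors $\be_i,\be_j$ add at least $4\varepsilon(1-\varepsilon)^2(\|\bv_i\|^2+\|\bv_j\|^2)$ to the variance of $(1+\eta_i)\xi_i-(1+\eta_j)\xi_j$. This covers the negative term, so
\[
\E[(\lambda_i\xi_i-\lambda_j\xi_j)^2\mid\bg]\ge(1-\varepsilon)^3(1-8\varepsilon)\|\bv_i-\bv_j\|^2\ge(1-11\varepsilon)^2\|\bv_i-\bv_j\|^2 .
\]
Outside $\mathcal B$, the Sudakov--Fernique inequality and Lemma~\ref{lem:noise} now give
\[
\E[\max_j\{B_j(\bg)+\lambda_j\xi_j\}\mid\bg]\ge\E_\bz f_\bg((1-11\varepsilon)\bz)\ge\E_\bh f_\bg(\bh)-R(\bg).
\]
On $\mathcal B$, Jensen's inequality bounds the left side below by $f_\bg(\mathbf 0)=\E_\bh f_\bg(\bh)-L(\bg)$.

Thirdly, we collect the estimates. Evaluating the maximum in $f_\bg(\bh)$ at $j=I$ gives $\E f_\bg(\bh)\ge J(\bU)+\varepsilon Q$. By \eqref{eq:step1} and Lemmas~\ref{lem:noise} and~\ref{lem:bad},
\[
\E J(\bU')\ge J(\bU)+\big(\varepsilon-Cm^4e^{-T^2/4}-CT^3e^{-r\varepsilon^2}\big)Q .
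\]
The first error term is at most $\varepsilon/4$ for large $K$, since $T^2e^{-T^2/4}\le8(\kappa/m)^{K/8}$. The second is at most $Cr^{-9}\le\varepsilon/4$, since $\varepsilon\ge r^{-1/2}$. Optimality of $\bU$ forces $Q=0$, so every $\bv_j$ is zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:blind}]
By Theorem~\ref{thm:exact}, $\bU^\top\mathbf X$ depends only on the $\bg$-components of the data. The input of the method is therefore independent of the class of each unlabeled point.
\end{proof}

\begin{lemma}[Optimal cells]\label{lem:cells}
For all $i\ne j$,
\[
p_j\ge\frac1{Cm^2},\qquad\|\bu_j\|\le T,\qquad\|\bu_i-\bu_j\|\ge\frac1C,\qquad\PP(Y_j\ge-1)\le CT^2p_j .
\]
\end{lemma}

\begin{proof}
Let $\Delta=\min_j\E(Y_j)_+$. The centroid condition gives
\begin{equation}\label{eq:delete}
\Delta\le\E[(s_j-s_i)1_{I=j}]=\tfrac12p_j\|\bu_i-\bu_j\|^2 .
\end{equation}
Let $s$ be the score of an arbitrary point. Replacing $\bu_j$ by this point cannot increase $J$, so $\E(s-\max_{i\ne j}s_i)_+\le\E(Y_j)_+$ for every $j$. Hence $\E(s-\max_is_i)_+\le\Delta$.

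Apply this to $\bu_j+(\bw,\mathbf 0)$, where $\bw$ is a uniform unit vector in $\R^r$. On $\{Y_j\ge-1\}$ we have $s-\max_is_i\ge\langle\bg-\bb_j,\bw\rangle-3/2$. If $\|\bg-\bb_j\|^2\ge r/2$, the inner product exceeds $2$ with probability at least $1/C$. A Gaussian ball has largest measure when centered, so \eqref{eq:ratio} gives $\PP(\|\bg-\bb_j\|^2<r/2)\le e^{-r/16}\le1/(2m)$. Thus
\[
\PP(Y_j\ge-1)\le C\Delta+1/(2m).
\]
Applying this to the largest cell gives $\Delta\ge1/(Cm)$. Therefore $p_j\le\PP(Y_j\ge-1)\le C\Delta$ for all $j$, and \eqref{eq:delete} gives the separation bound.

By Jensen's inequality, $p_je^{\|\bu_j\|^2}\le\E e^{\langle\bx,\bu_j\rangle}\le e^{\|\bu_j\|^2/2}$. So $\|\bu_j\|^2\le2\log(1/p_*)$, where $p_*=\min_jp_j$. Now \eqref{eq:delete} gives $1/(Cm)\le4p_*\log(1/p_*)\le4\sqrt{p_*}$, which proves the first two bounds. Finally, \eqref{eq:delete} gives $\Delta\le2T^2p_j$, which proves the last one.
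\end{proof}

\begin{lemma}[Crossing probability]\label{lem:cross}
For $i\ne j$, every fixed $\bg_0$ and every $s\ge0$,
\[
\PP\big(|B_i(\bg+\bg_0)-B_j(\bg+\bg_0)|\le s\|\bv_i-\bv_j\|\big)\le C(1+s)\|\bv_i-\bv_j\| .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cells}, either $\|\bv_i-\bv_j\|\ge1/C$ or $\|\bb_i-\bb_j\|\ge1/C$. In the first case the bound is trivial. In the second, $B_i-B_j$ has density at most $C$.
\end{proof}

\begin{lemma}[Shrunken isotropic noise dominates the mixture]\label{lem:noise}
There is a function $R\ge0$ with $\E R(\bg)\le Cm^3e^{-T^2/4}Q$ such that, for every $\bg$,
\[
\E_\bz f_\bg((1-11\varepsilon)\bz)\ge\E_\bh f_\bg(\bh)-R(\bg).
\]
\end{lemma}

\begin{proof}
Fix $\bg$ and write $f=f_\bg$. Realize $\bz=\bh+\be$, where $\be\sim N(\mathbf 0,\bI-\bG_y)$ is independent of $\bh$ given $y$. Let $i$ and $j$ be the first maximizing indices in $f(\bh)$ and $f(\bz)$. Put
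\[
\psi=\langle\be,\bv_j-\bv_i\rangle,\qquad\sigma^2=(\bv_j-\bv_i)^\top(\bI-\bG_y)(\bv_j-\bv_i),
\]
and $\tilde f(\be)=f(\bh+\be)-f(\bh)-\langle\be,\bv_i\rangle$. Convexity gives $0\le\tilde f(\be)\le\psi$.

The matrix $\mathbf M=\E[\nabla f(\bz)\bz^\top]$ is the Hessian at zero of the smooth convex function $\E f(\bz+\cdot)$, so $\mathbf M\succeq0$. Since $\E[\be\mid\bz,y]=(\bI-\bG_y)\bz$ and $\E\langle\be,\bv_i\rangle=0$,
\begin{equation}\label{eq:trace}
\E\psi=\sum_c\pi_c\Tr((\bI-\bG_c)\mathbf M)\ge\kappa\Tr\mathbf M .
\end{equation}

Let $\be''$ be an independent copy of $\be$ given $y$, and put $\be'=\sqrt{1-T^{-2}}\,\be+T^{-1}\be''$. Given $(y,\bh)$, the vectors $\be'$ and $\be$ have the same law. By convexity,
\[
\tilde f(\be')\ge\tilde f(\be)+\langle\be'-\be,\bv_j-\bv_i\rangle\ge T^{-1}\sigma N-T^{-2}\psi,
\]
where $N$ is standard normal given $(y,\bh,\be)$. As $\tilde f\ge0$, on $\{\psi\le T\sigma\}$ we get $\tilde f(\be')\ge T^{-2}\psi(N-1)_+$. Define $R(\bg)=\E[\psi1_{\psi>T\sigma}]$. Since $\E(N-1)_+>1/13$,
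\[
\E\psi\le13T^2\,\E\tilde f(\be)+R(\bg)=13T^2\big(\E f(\bz)-\E f(\bh)\big)+R(\bg).
\]
Convexity also gives $\E f((1-11\varepsilon)\bz)\ge\E f(\bz)-11\varepsilon\Tr\mathbf M$. Since $11\varepsilon=\kappa/(13T^2)$, these two bounds and \eqref{eq:trace} prove the stated inequality.

It remains to average $R$ over $\bg$. For a fixed pair with $\bv_i\ne\bv_j$, let
\[
N_{ij}=\frac{|\langle\bh,\bv_i-\bv_j\rangle|+|\langle\be,\bv_i-\bv_j\rangle|}{\|\bv_i-\bv_j\|}.
\]
This variable is independent of $\bg$, and its fourth moment is at most $C$. If $(i,j)$ is the maximizing pair, then both $\psi$ and $|B_i(\bg)-B_j(\bg)|$ are at most $N_{ij}\|\bv_i-\bv_j\|$. For the fixed pair, the event $\psi>T\sigma$ is independent of $\bg$ and has probability at most $e^{-T^2/2}$. Lemma~\ref{lem:cross} and the Cauchy--Schwarz inequality give
\[
\E R(\bg)\le Ce^{-T^2/4}\sum_{i,j}\|\bv_i-\bv_j\|^2\le Cm^3e^{-T^2/4}Q.\qedhere
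\]
\end{proof}

\begin{lemma}[Loss on the exceptional event]\label{lem:bad}
$\E[1_{\mathcal B}L(\bg)]\le C\big(m^4e^{-T^2/2}+T^3e^{-r\varepsilon^2}\big)Q$.
\end{lemma}

\begin{proof}
If $i$ and $j$ maximize $f_\bg(\mathbf 0)$ and $f_\bg(\bh)$, then both $f_\bg(\bh)-f_\bg(\mathbf 0)-\langle\bh,\bv_i\rangle$ and $B_i-B_j$ lie in $[0,\langle\bh,\bv_j-\bv_i\rangle]$. Summing over pairs with Lemma~\ref{lem:cross} gives $\E L(\bg+\bg_0)\le Cm^3Q$ for every $\bg_0$. For a unit vector $\be$, exponential tilting gives
\[
\E[1_{\langle\bg,\be\rangle>T}L(\bg)]\le e^{-T^2/2}\,\E L(\bg+T\be).
\]
Since $\|\bb_j\|\le T$, the event $\max_j|\langle\bg,\bb_j\rangle|>T^2$ contributes at most $Cm^4e^{-T^2/2}Q$.

By \eqref{eq:ratio}, the rest of $\mathcal B$ contributes at most $e^{-r\varepsilon^2}\E L((1-\varepsilon)\bg)$. It suffices to show that $\E L((1-\varepsilon)\bg)\le CT^3Q$. By convexity, this expectation is at most $\E\langle\bh,\bv_{I'}\rangle$, where $I'$ is the first maximizing index in $f_{(1-\varepsilon)\bg}(\bh)$.

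Fix a class $c$ and write $\bh=\bG_c^{1/2}\bz$. The terms in this maximum, which we call modified scores, are affine in the standard Gaussian vector $(\bg,\bz)$. Their slopes are $\mathbf n_j=((1-\varepsilon)\bb_j,\bG_c^{1/2}\bv_j)$. Let $F^c_{ij}$ be the Gaussian surface measure of the facet between two full-dimensional cells $\{I'=i\}$ and $\{I'=j\}$. Gaussian integration by parts gives
\begin{equation}\label{eq:facets}
\E[\langle\bh,\bv_{I'}\rangle\mid y=c]=\sum_{i<j}F^c_{ij}\frac{\|\bG_c^{1/2}(\bv_i-\bv_j)\|^2}{\|\mathbf n_i-\mathbf n_j\|}\le C\sum_j\|\bv_j\|^2\sum_iF^c_{ij},
\end{equation}
where the sums run over existing facets. For the inequality, note that the fraction is at most $\|\bv_i-\bv_j\|$, and also at most $2\|\bv_i-\bv_j\|^2/\|\bb_i-\bb_j\|$. By the separation in Lemma~\ref{lem:cells}, it is at most $C\|\bv_i-\bv_j\|^2$.

We bound the surface measure of cell $j$ by Nazarov's argument. A facet whose hyperplane is farther than $T$ from the origin has surface measure at most $e^{-T^2/2}$. On each other facet, erect the outward normal prism of height $1/(8T)$. Its Gaussian measure is at least $F^c_{ij}/(CT)$. The prisms are disjoint up to null sets because the cell is convex.

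Since $\|\mathbf n_i\|\le T$, the modified score of $j$ is within $1/4$ of the maximum on these prisms. Each modified score differs from the original one by at most $2\varepsilon T^2\le1/8$, unless $\max_l|\langle\bg,\bb_l\rangle|>T^2$. Apart from that event, the prisms lie in $\{Y_j\ge-1\}$. By Lemma~\ref{lem:cells},
\[
\sum_c\pi_c\sum_iF^c_{ij}\le CT\big(\PP(Y_j\ge-1)+me^{-T^2/2}\big)\le CT^3p_j .
\]
Averaging \eqref{eq:facets} over $c$ completes the proof.
\end{proof}

\section{Proofs of Theorems~\ref{thm:law}--\ref{thm:recovery} and Corollary~\ref{cor:random}}

We again give notation first, then the main proofs, and then the lemmas. Write $\PP_c$ and $\E_c$ for probability and expectation given $y=c$. Put
\[
M=\max_js_j,\qquad\omega_{jc}=1_{\|\bu_j\|\ge t/2}\,e^{-\dist(\bu_j,S_c)^2/2}.
\]

Fix a class $c$, penalties $\beta_j\ge0$ (zero unless specified), and a level $\ell=\mu_m+\tau$ with $\tau\ge-o(t^2)$. Let $\sigma_j=\|\bP_c\bu_j\|$ and $\ell_j=\ell+\beta_j+\frac12\dist(\bu_j,S_c)^2$. Landmarks with $\sigma_j=0$ never exceed $\ell$ and are ignored. For the others, $Z_j=\langle\bx,\bu_j\rangle/\sigma_j$ is standard normal under $\PP_c$, and
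\begin{equation}\label{eq:tj}
\{s_j-\beta_j>\ell\}=\{Z_j>t_j\},\qquad t_j=\frac{\ell_j}{\sigma_j}+\frac{\sigma_j}2,\qquad t_j^2=2\ell_j+(t_j-\sigma_j)^2 .
\end{equation}
Since $\bar\Phi(z)\le\varphi(z)/z$,
\begin{equation}\label{eq:first}
\bar\Phi(t_j)\le(1+o(1))\,m^{-1}\exp\big(-\tau-\beta_j-\tfrac12\dist(\bu_j,S_c)^2\big).
\end{equation}
In particular, $\E_c(M-\mu_m-\tau)_+\le2e^{-\tau}$ for $\tau\ge0$. As $e^{z^2/2}\bar\Phi(z)$ is decreasing, we also have
\begin{equation}\label{eq:shrink}
\bar\Phi(z/\sqrt{1-u})\le e^{-uz^2/2}\,\bar\Phi(z)\qquad(z\ge0,\ 0\le u<1).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Take a maximizer $w$ of \eqref{eq:nash}. Place one landmark at the origin and $\lfloor w_A(m-1)\rfloor$ random landmarks in each $S_A$. Lemma~\ref{lem:random}(2), applied to each class, gives
\begin{equation}\label{eq:lower}
J^*\ge\mu_m+\gamma+\mathcal N^*-o(1).
\end{equation}

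Now let $\bU$ be near-optimal. If $A_j$ is nonempty, \eqref{eq:angle} gives $\dist(\bu_j,S_{A_j})<t/2\le\|\bu_j\|$, so $A_j\in\mathcal A$. Also $\omega_{jc}\le1_{c\in A_j}+o(1)$. It suffices to consider subsequences along which the type frequencies converge to some $w_A$, and $m^{-1}\sum_j\omega_{jc}\to\bar W_c$. Then $\sum_{A\in\mathcal A}w_A\le1$ and $\bar W_c\le W_c=\sum_{A\ni c}w_A$.

Apply Lemma~\ref{lem:upper} with $F=S_c$, $a=0$ and $W=\bar W_c$, or with $W\downarrow0$ if $\bar W_c=0$. This gives
\[
\limsup\,(\E_cM-\mu_m-\gamma)\le\log\bar W_c\le\log W_c .
\]
Average over $c$ and compare with \eqref{eq:lower}. This proves (1) and forces equality throughout. Thus $\sum_Aw_A=1$, $w$ is a maximizer, $\bar W_c=W_c>0$, and $\E_cM-\mu_m-\gamma\to\log W_c$.

A maximizer is supported on maximal sets, since moving weight to a strictly larger set increases the objective. The equality $\bar W_c=W_c$ implies that, for all but $o(m)$ landmarks, $\dist(\bu_j,S_c)=o(1)$ for every $c\in A_j$. With \eqref{eq:angle}, this proves (2).

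For (3), let $\nu_c$ be the uniform law on $\{j:c\in A_j\}$. Fix $\beta>0$, and penalize the landmarks in an arbitrary set $\mathcal K$ by $\beta$. Lemma~\ref{lem:upper} with $W=W_c$ gives, uniformly in $\mathcal K$,
\[
\E_cM-\beta\,\PP_c(I\in\mathcal K)\le\E_c\max_j(s_j-\beta1_{j\in\mathcal K})\le\E_cM-(1-e^{-\beta})\nu_c(\mathcal K)+o(1).
\]
Divide by $\beta$, let $m\to\infty$, and then let $\beta\to0$. We obtain $\sup_{\mathcal K}[\nu_c(\mathcal K)-\PP_c(I\in\mathcal K)]\to0$. This is convergence in total variation, and the formula for $\ACC$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Let $J_0=\mu_m+\gamma-a^2/2$ and $\delta_j=\dist(\bu_j,S_0)$. Random landmarks in $S_0$ give $J^*\ge J_0-o(1)$ by Lemma~\ref{lem:random}(2). Lemma~\ref{lem:upper} with $F=S_0$ and $W=1$ gives
\begin{equation}\label{eq:chi}
J(\bU)\le J_0+\frac1m\sum_j(\chi_j-1)+o(1),\qquad\chi_j=e^{a^2\min\{1,\,2\delta_j^2/t^2\}}\sum_c\pi_c\omega_{jc}.
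\end{equation}

Firstly, we prove (1). Suppose that $\delta_j\ge\sqrt t$. By \eqref{eq:angle}, the set $A=\{c:\dist(\bu_j,S_c)<\alpha\sqrt t\}$ is empty or satisfies $S_A\ne S_0$. Hence $\chi_j\le\pi^*e^{a^2}+o(1)$, which stays below one by a fixed amount. If $\delta_j<\sqrt t$, then \eqref{eq:angle} for the set of all classes gives
\[
\chi_j\le1-(\min_c\pi_c)\big(1-e^{-\alpha^2\delta_j^2/2}\big)+o(1).
\]
The average of the $\chi_j$ is at least $1-o(1)$, so $\delta_j=o(1)$ for all but $o(m)$ landmarks.

Lemma~\ref{lem:upper} now gives $\E_cM\le J_0+o(1)$ for each class, and hence equality up to $o(1)$. The penalty argument in the preceding proof, with $F=S_0$ and $W=1$, shows that $I$ is asymptotically uniform on all $m$ landmarks under every $\PP_c$. Thus $\ACC(\bU)\to\max_c\pi_c$.

Secondly, we prove (2). If it fails, then along a subsequence all but $o(m)$ landmarks have $\delta_j=o(t)$. Then \eqref{eq:chi} gives $J^*\le J_0+o(1)$. Let $F=S_A\cap S_0^\perp$. Along a further subsequence, $t^2/\sqrt{2\dim F}\to a'<\infty$.

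Place a fraction $w$ of random landmarks in $F$, one landmark at the origin, and the rest randomly in $S_0$. Let $L_0=e^{aN-a^2/2}$ and $L_1=e^{a'N'-a'^2/2}$, with $N,N'$ independent standard normals. By Lemma~\ref{lem:random}(2),
\[
\liminf\,(J^*-J_0)\ge(1-\pi^*)\log(1-w)+\pi^*\E\log(1-w+wL_1/L_0).
\]
The right side vanishes at $w=0$. By monotone convergence, its derivative there is $\pi^*\E[L_1/L_0]-1=\pi^*e^{a^2}-1>0$. A small $w$ gives a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Firstly, we prove (1). Let $\Lambda=t^4/(4d)$, so that $1\ll\Lambda\ll t^2$. Fix a class $c$ and a subspace $F\subseteq S_c$ of dimension $n\ge\rho d$, and put $\delta=t^2/n$.

The event $\|\bP_F\bx\|^2\le n+\sqrt n\,\Lambda^{1/4}$ has probability $1-o(1)$. On it, the density of $\bx$ is at most $e^{t^4/(4n)+o(\Lambda)}$ times that of the Gaussian whose variance on $F$ is reduced to $1/(1+\delta)$. Under the latter law, $Z_j$ has variance $1-\theta_j\delta/(1+\delta)$, where $\theta_j=\|\bP_F\bu_j\|^2/\sigma_j^2$. Consider any set of landmarks on which $\theta_j\to1$ uniformly. By \eqref{eq:first}, \eqref{eq:shrink} and a union bound, for fixed $z$,
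\begin{equation}\label{eq:tilt}
\PP_c(\text{some score in this set exceeds }\mu_m-z\Lambda)\le o(1)+e^{(z-d/n+o(1))\Lambda}.
\end{equation}

Taking $F=S_c$ and using $\E_c(M-\mu_m)_+\le2$, we get $\E_c(M-\mu_m+\Lambda)_+=o(\Lambda)$. Dividing random landmarks equally among the subspaces gives $J^*\ge\mu_m-\Lambda-o(\Lambda)$ by Lemma~\ref{lem:random}(1). Therefore $(M-\mu_m)/\Lambda\to-1$ in probability under every $\PP_c$.

Label each landmark by a nearest subspace, and fix $z$ with $1<z<\min\{2,1/\rho\}$. It suffices to show that, under $\PP_c$, all landmarks labeled $c'\ne c$ score at most $\mu_m-z\Lambda$ with probability $1-o(1)$. We split them into three groups.
\begin{itemize}
\item For those with $\dist(\bu_j,S_c)^2\ge4\Lambda$, this follows from \eqref{eq:first}.
\item Those with $\sigma_j<t/2$ have $t_j^2\ge(5/4-o(1))t^2$ by \eqref{eq:tj}, and a union bound applies.
\item The rest are within $2\sqrt\Lambda/\alpha=o(t)$ of $S_c\cap S_{c'}$ by \eqref{eq:angle}. This intersection has dimension at most $\|\bP_c\bP_{c'}\|^2\le\rho d$. Apply \eqref{eq:tilt} with a subspace $F\subseteq S_c$ of dimension $\lceil\rho d\rceil$ that contains it.
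\end{itemize}

Secondly, we prove (2). The nearest landmark is the one whose direction has the largest inner product with $\bx$. With probability $1-o(1)$, class $c'$ supplies $(\pi_{c'}+o(1))m$ independent uniform directions in $S_{c'}$. By \eqref{eq:sphere} and the standard upper bound $e^{-z^2/2}$ for a cap at height $z/\sqrt d$, their largest inner product with $\bx$ is $(1+o_P(1))\|\bP_{c'}\bx\|\,t/\sqrt d$. Under $\PP_c$ we have $\|\bP_{c'}\bx\|^2=\|\bP_c\bP_{c'}\|^2+O_P(\sqrt d)$. Hence $c'=c$ wins with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Realize $S_c^\perp$ as the range of a standard Gaussian $D\times(D-d)$ matrix $\mathbf N_c$, and let $\mathbf N_A$ concatenate these matrices over $c\in A$. Almost surely, $\dim S_A=(D-|A|(D-d))_+$. With probability $1-o(1)$, each $\mathbf N_c$ has operator norm at most $3\sqrt D$, and the least nonzero singular value of each $\mathbf N_A$ is at least $|\sqrt D-\sqrt{|A|(D-d)}|-o(\sqrt D)$ \cite{ds}. This gives \eqref{eq:angle}. Concentration on the Grassmannian gives $\|\bP_c\bP_{c'}\|^2/d\to\rho$ in probability.

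The maximal elements of $\mathcal A$ are the sets of size $q$, and symmetry gives $W_c=q/k$ at the optimum. Theorems~\ref{thm:law} and~\ref{thm:recovery} complete the proof.
\end{proof}

\begin{lemma}[Poisson comparison]\label{lem:poisson}
Let $Z_j$ be linear functions of a centered Gaussian vector $\bx$, each with variance one. Let $t_j\ge t_0\ge1$ and $\nu=\sum_j\bar\Phi(t_j)$. For $0<s\le1/2$, put $Z_j'=\sqrt{1-s}\,Z_j+\sqrt s\,\zeta_j$, where the $\zeta_j$ are independent standard normals, independent of $\bx$. Let $q_j=\PP(Z_j'>t_j\mid\bx)$. Then
\[
\PP(Z_j\le t_j\text{ for all }j)\ge\E e^{-\sum_jq_j}-2s\nu^2-\nu e^{-st_0^2/4}.
\]
\end{lemma}

\begin{proof}
Let $\varrho_{ij}=\E Z_iZ_j$. Interpolate between $Z'$ and $Z$ through the correlations $h\varrho_{ij}$, for $i\ne j$ and $1-s\le h<1$. By Plackett's identity \cite{plackett}, the derivative of the joint distribution function in one correlation $\varrho$ lies between zero and the bivariate normal density $\varphi_2(t_i,t_j;\varrho)$. So only negative correlations can decrease the probability along the path.

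For $0\le u<1$ and $t_i,t_j\ge1$, the formula for $\varphi_2$ gives $\varphi_2(t_i,t_j;-u)\le\varphi(t_i)\varphi(t_j)e^{-ut_it_j}$. We also have $ue^{-ut_it_j/2}\le1/(t_it_j)$ and $\varphi(t_j)/t_j\le2\bar\Phi(t_j)$. The total decrease is therefore at most $4s\sum_{i<j}\bar\Phi(t_i)\bar\Phi(t_j)\le2s\nu^2$.

Given $\bx$, the $Z_j'$ are independent, and $\prod_j(1-q_j)\ge e^{-\sum_jq_j}-\sum_jq_j^2$. Finally, $\E q_j^2$ is the probability that two standard normals with correlation $1-s$ both exceed $t_j$. Considering their average and using \eqref{eq:shrink}, we get $\E q_j^2\le e^{-st_0^2/4}\bar\Phi(t_j)$.
\end{proof}

\begin{lemma}[Upper bound for arbitrary landmarks]\label{lem:upper}
Let $F\subseteq S_c$ have dimension $n$, with $t^2/\sqrt{2n}\to a<\infty$, and fix $W>0$. Uniformly over all landmarks and all penalties $\beta_j\ge0$,
\begin{multline*}
\E_c\max_j(s_j-\beta_j)\le\mu_m+\gamma-\frac{a^2}2+\log W-1\\
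+\frac1{mW}\sum_j\omega_{jc}\exp\Big(-\beta_j+a^2\min\Big\{1,\frac{2\dist(\bu_j,F)^2}{t^2}\Big\}\Big)+o(1).
\end{multline*}
\end{lemma}

\begin{proof}
Fix $\tau_0>0$, and consider the levels $\mu_m+\tau$ with $|\tau|\le\tau_0$. Let $\xi=(\|\bP_F\bx\|^2-n)/\sqrt{2n}$, which converges in law to a standard normal $N$. Put $H_\tau(z)=We^{-\tau+az-a^2/2}$.

Apply Lemma~\ref{lem:poisson} with $s=1/t$. Its error is $o(1)$, since $\nu$ is bounded by \eqref{eq:first}. Bounding the concave function $1-e^{-u}$ by its tangent at $H=H_\tau(\xi)$ gives
\begin{equation}\label{eq:tangent}
\PP_c\big(\max_j(s_j-\beta_j)>\mu_m+\tau\big)\le\E[1-e^{-H}-He^{-H}]+\sum_j\E[e^{-H}1_{Z_j'>t_j}]+o(1).
\end{equation}
Indices with $t_j^2>t^2+t$ contribute at most $e^{-t/2}$ in total. For the others, \eqref{eq:tj} gives $t_j=t+O(1)$ and $\sigma_j=t+O(\sqrt t)$. Hence $\|\bu_j\|\ge t/2$, and $\theta_j=\|\bP_F\bu_j\|^2/\sigma_j^2$ satisfies
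\begin{equation}\label{eq:theta}
1-\theta_j\le\min\{1,\ 2\dist(\bu_j,F)^2/t^2\}.
\end{equation}

For such an index, condition on $Z_j'>t_j$, so that $Z_j'=t+O_P(1)$. The coordinate of $\bx$ along $\bP_F\bu_j$ then has square $\theta_jt^2+o_P(t^2)$; if $\bP_F\bu_j=\mathbf 0$, use any direction in $F$. The other $n-1$ coordinates in $F$ are unaffected. So $\xi-a\theta_j$ is asymptotically standard normal under the conditioning, uniformly in $j$ and $\tau$. The function $e^{-H_\tau}$ is bounded and Lipschitz. By \eqref{eq:first}, the $j$-th term in \eqref{eq:tangent} is at most
\[
m^{-1}\omega_{jc}e^{-\beta_j-\tau}\,\E e^{-H_\tau(N+a\theta_j)}+o(1/m).
\]
Moreover,
\[
\int_\R e^{-\tau}\,\E e^{-H_\tau(N+a\theta_j)}\,d\tau=W^{-1}\E e^{-aN-a^2\theta_j+a^2/2}=W^{-1}e^{a^2(1-\theta_j)}.
\]

The expectation in the lemma is at most $\mu_m-\tau_0+2e^{-\tau_0}$ plus the integral of \eqref{eq:tangent} over $[-\tau_0,\tau_0]$. A standard Gumbel variable has mean $\gamma$, so as $\tau_0\to\infty$,
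\[
-\tau_0+\int_{-\tau_0}^{\tau_0}\E\big[1-e^{-H_\tau(N)}-H_\tau(N)e^{-H_\tau(N)}\big]\,d\tau\to\gamma+\log W-\frac{a^2}2-1 .
\]
Use \eqref{eq:theta}, let $m\to\infty$, and then let $\tau_0\to\infty$.
\end{proof}

\begin{lemma}[Random landmarks]\label{lem:random}
Let $F_1,\dots,F_q\subseteq S_c$ have dimensions $n_i\gg t^2$, and fix $w_i>0$. Let the landmarks include the origin and, for each $i$, $(w_i+o(1))m$ independent uniform points on the sphere of radius $t$ in $F_i$. Expectations include the landmarks.

(1) If $\Lambda=t^4/(4n_1)\to\infty$, then $\E_cM\ge\mu_m-(1+o(1))\Lambda$.

(2) Suppose that $t^2/\sqrt{2n_i}\to a_i<\infty$, and that either all $a_i$ vanish or the $F_i$ are mutually orthogonal. Then, with independent standard normals $N_i$,
\[
\E_cM\ge\mu_m+\gamma+\E\log\sum_iw_ie^{a_iN_i-a_i^2/2}-o(1).
\]
\end{lemma}

\begin{proof}
Let $\eta$ be a coordinate of a uniform unit vector in $\R^n$, with $n\gg t^2$. The density of $\sqrt n\,\eta$ is proportional to $(1-z^2/n)^{(n-3)/2}$. For $0\le z\le2t$, it equals
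\begin{equation}\label{eq:sphere}
\varphi(z)\exp\big(-z^4/(4n)+O(z^6/n^2)+o(1)\big).
\end{equation}

We first bound the lower tail of $M$ using $F_1$ alone. Put $n=n_1$, $\Lambda=t^4/(4n)$, and $\Lambda'=\Lambda+C_1\Lambda^2/t^2=(1+o(1))\Lambda$, where $C_1$ is a large constant. For $0\le v\le\mu_m-\Lambda'$, let
\[
z=t-(\log t+\Lambda'+v/2)/t\in[t/2,t].
\]
Suppose that $\|\bP_{F_1}\bx\|\ge\sqrt n\,(1-v/(4t^2))$. By \eqref{eq:ratio}, this fails with probability at most $e^{-v^2/(64\Lambda)}$. A landmark whose cosine with $\bP_{F_1}\bx$ exceeds $z/\sqrt n$ then scores more than $\mu_m-\Lambda'-v$. Integrating \eqref{eq:sphere} over $[z,z+1/t]$ shows that each landmark in $F_1$ does so with probability at least $e^{v/4}/(Cm)$. Hence
\begin{equation}\label{eq:lowertail}
\PP_c(M<\mu_m-\Lambda'-v)\le e^{-v^2/(64\Lambda)}+\exp(-w_1e^{v/4}/C).
\end{equation}
For larger $v$ the probability is zero, because the origin is a landmark. Integration over $v$ proves (1).

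For (2), write $\|\bP_{F_i}\bx\|^2=n_i+\sqrt{2n_i}\,\xi_i$. A landmark in $F_i$ exceeds $\ell=\mu_m+\tau$ exactly when its cosine with $\bP_{F_i}\bx$ exceeds $z_i/\sqrt{n_i}$. For bounded $\tau$ and $\xi_i$, the threshold $z_i>0$ satisfies
\[
z_i^2=\frac{(\ell/t+t/2)^2}{1+\sqrt{2/n_i}\,\xi_i}=2\ell-2a_i\xi_i+o(1).
\]
By \eqref{eq:sphere}, this event has conditional probability $(1+o(1))m^{-1}e^{-\tau+a_i\xi_i-a_i^2/2}$ given $\bx$. The landmarks are independent given $\bx$. So $M-\mu_m$ converges in law to $\log\sum_iw_ie^{a_iN_i-a_i^2/2}$ plus an independent standard Gumbel variable. Its negative part is uniformly integrable by \eqref{eq:lowertail}. Fatou's lemma for the positive part completes the proof.
\end{proof}

\end{document}
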